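# Learning Elementary Formal Systems with Few Equivalence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that Sakakibara's $k$-bounded extended simple formal systems can be learned in polynomial time with a bound on the number of equivalence queries that is independent of the counter-examples. Let the target have size $s$, with $p$ predicates and $m$ axioms, and let $n$ be the length of the longest counter-example. Sakakibara's algorithm asks $O(mp^{k+1}n^{2k+2})$ equivalence queries for fixed $k$. Ours asks $O(kps\log s)$ of the same teacher. The bound drops to $O(ks\log s)$ for a subclass which we call plain, and to $O(s\log s)$ for context-free grammars. We prove, with no complexity assumption, that these last two bounds are optimal for polynomial time learners. The algorithm also extends to hereditary elementary formal systems.

## 1 Introduction

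We study how many conjectures an efficient learner must make in order to identify a formal language. In Angluin's model [3], each conjecture is an equivalence query. These are the expensive queries, since each failed one is an error of the learner. Bshouty, Goldman, Hancock and Matar [9] study how far their number can be reduced for several concept classes.

Regular sets are learnable in polynomial time from membership and equivalence queries [2]. Under cryptographic assumptions, context-free grammars are not [5]. Angluin [1] learns $k$-bounded context-free grammars from a teacher who also answers membership queries about nonterminals. Sakakibara [14, Theorem 17] extends her result to $k$-bounded *extended simple formal systems* (ESFSs), using equivalence and *predicate provable* queries. His algorithm adds all the axioms suggested by a positive counter-example, and then deletes incorrect ones at the price of one equivalence query each. For fixed $k$, the resulting bound is $O(mp^{k+1}n^{2k+2})$, where $m$ counts axioms, $p$ counts predicates, and $n$ is the length of the longest counter-example.

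The most general result known to us for this teacher is due to Sakamoto, Hirata and Arimura [15]. They learn hereditary systems [13] in which the numbers of variable occurrences, premises and arguments are bounded by constants $k$, $t$ and $r$. Their query bounds are again polynomials in $n$ whose degree grows with these constants. They also treat terminating systems with unboundedly many premises, using entailment and dependency queries which we do not allow here.

If time is ignored, the halving algorithm [3, 11] needs only about one equivalence query for each bit in a description of the target. Tiwari et al. [19] have recently implemented it efficiently for a special family of recursive logic programs. We ask how close a polynomial time learner can come to that bound for elementary formal systems. For $k\ge2$ and targets of size $s$, we obtain the following numbers of equivalence queries.

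| $k$-bounded targets | Upper bound (Theorems 8, 12) | Lower bound (Theorem 15) |
|---|---|---|
| all ESFSs | $O(kps\log s)$ | $\Omega(ks\log s)$ |
| plain ESFSs | $O(ks\log s)$ | $\Omega(ks\log s)$ |
| simple formal systems, context-free grammars | $O(s\log s)$ | $\Omega(s\log s)$ |

Roughly, an ESFS is *plain* if no axiom tests the whole string of its conclusion against two predicates. The upper bounds do not involve $n$, and $k$ is no longer an exponent. Each counter-example costs $O(pn^2)$ predicate provable queries, so $k$ leaves the exponent of the total number of queries as well. For hereditary systems we remove both $k$ and $t$ from the exponents of the query bounds. For ESFS targets our conjectures are $k$-bounded ESFSs, but unlike those of [14] they contain auxiliary predicates.

We give weights to candidate axioms and update them by the doubling and elimination rules of Littlestone's Winnow [11]. Introducing attributes only when they are met goes back to Blum [8], and summable initial weights on an infinite pool appear in [12]. Valiant [20] chains rules learned by Winnow. Our search for a minimal missing atom is related to Shapiro's diagnosis of missing answers [17]. The new difficulty is recursion. True atoms may depend on each other in cycles, so an error does not tell us which of them lacks an axiom. We bound the cost of this uncertainty in general. For plain systems we remove it, by letting predicates share their weights until the data separate them.

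## 2 Preliminaries

### 2.1 Elementary Formal Systems

Let $\Sigma$, $V$ and $D$ be disjoint alphabets of terminal symbols, variables and predicates. Each predicate has a positive *degree*. A *term* is a string over $\Sigma\cup V$. An *atom* is an expression $Q(u_1,\dots,u_q)$, where $Q$ has degree $q$ and the arguments $u_i$ are terms. It is *ground* if it contains no variable.

A *formula* $A\leftarrow A_1\&\cdots\&A_j$, with $j\ge0$, has the atom $A$ as its *conclusion* and the atoms $A_i$ as its *premises*. Its *ground instances* arise by substituting strings of $\Sigma^*$ for its variables. An *elementary formal system* [18] is a quadruple $E=(D,V,\Sigma,M)$ with a finite set $M$ of formulas, its *axioms*.

Let $I$ be a set of ground atoms. A formula *yields* $A$ *from* $I$ if one of its ground instances has conclusion $A$ and all its premises in $I$. Put $I_0=\emptyset$, and let $I_{j+1}$ consist of the atoms that the axioms yield from $I_j$. The members of $I(E)=\bigcup_jI_j$ are the *provable* ground atoms. The *height* of such an atom is the least $j$ for which it lies in $I_j$. For a predicate $P$ of degree one, let $L(E,P)=\{w\mid P(w)\in I(E)\}$.

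### 2.2 Restricted Systems

A formula is *hereditary* if each argument of each premise is a substring of some argument of the conclusion. It is *$(k,t,r)$-bounded* if its conclusion has at most $k$ occurrences of variables, it has at most $t$ premises, and its predicates have degree at most $r$. A system has one of these properties if all its axioms do.

An *ESFS* [14] has only predicates of degree one and axioms of the form
$$Q(u)\leftarrow Q_1(x_{i_1})\&\cdots\&Q_j(x_{i_j}),$$
where the variables of the premises, which may repeat, are exactly those of $u$. It is *$k$-bounded* if it is $(k,k,1)$-bounded. Every ESFS is hereditary.

An ESFS is a *simple formal system* (SFS) [6] if no two premises of an axiom share a variable. We identify a context-free grammar with the SFS obtained by writing, for example, $A\to aBbC$ as $A(ax_1bx_2)\leftarrow B(x_1)\&C(x_2)$.

For $w\in\Sigma^*$, let $At(w)$ be the set of ground atoms over $D$ whose arguments are substrings of $w$, the empty string $\epsilon$ included. With degrees at most $r$, it has at most $|D|(|w|+1)^{2r}$ elements. Hereditary formulas are *local*: if a ground instance has its conclusion in $At(w)$, then its premises lie in $At(w)$, and each variable is replaced by a substring of $w$.

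### 2.3 Sizes and Code Lengths

Throughout, $\mathcal F$ is either the set of possible axioms of $k$-bounded ESFSs over $D$ and $\Sigma$, or the set of $(k,t,r)$-bounded hereditary formulas over $D$ and $\Sigma$. Variables are taken from $x_1,\dots,x_k$. We may assume $k\ge2$. Logarithms have base 2.

To encode $F\in\mathcal F$, list its atoms with the conclusion first. Write each atom as its predicate followed by its arguments separated by commas, and end the list with a period. Then replace each symbol by $\lceil\log(|D|+|\Sigma|+k+2)\rceil$ bits. Let $\ell(F)$ be the length of the result. The code is prefix-free, so Kraft's inequality gives
$$\sum_{F\in\mathcal F}2^{-\ell(F)}\le1.\tag{1}$$
For finite $M\subseteq\mathcal F$, put $\|M\|=\sum_{F\in M}(\ell(F)+1)$. If $E$ has the axiom set $M$, put $\|E\|=\|M\|$.

As in [14], the *size* $s$ of an ESFS is $|D|+|\Sigma|+|M|$ plus the total length of the terms in the conclusions. An axiom with conclusion $Q(u)$ is written with at most $|u|+2k+2$ symbols, and in an SFS with at most $3|u|+2$. Hence, for $s\ge k$ and with absolute constants,
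$$\|E\|=O(ks\log s)\ \text{ for ESFSs},\qquad \|E\|=O(s\log s)\ \text{ for SFSs}.\tag{2}$$
We assume $s\ge k$ in all asymptotic bounds. The size of a general hereditary system is $|D|+|\Sigma|+\|E\|$.

## 3 Weighted Formal Systems

In this section, we define the objects that the learner maintains and translate them into ordinary systems.

### 3.1 Weights and Support

A *weighted system* is a pair $W=(\mu,\Pi)$. The function $\mu:\mathcal F\to\{0\}\cup\{1,\frac12,\frac14,\dots\}$ is positive on finitely many formulas, and $\Pi$ is a partition of $D$ into *blocks* of predicates of equal degree. The *class* $[A]$ of a ground atom $A=Q(\bar u)$ consists of the atoms $Q'(\bar u)$ with $Q'$ in the block of $Q$.

A formula *supports* $A$ *in* $I$ if it yields some member of $[A]$ from $I$. Let $\mu(A,I)$ be the total weight of the formulas that support $A$ in $I$, each formula being counted once. This quantity is monotone in $I$.

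Starting from the empty set, repeatedly add to the current set $I$ all atoms $A$ with $\mu(A,I)\ge1$. The union $I(W)$ of these stages is the least set $I$ for which $\mu(A,I)\ge1$ implies $A\in I$.

**Proposition 1** *Let $H=I(W)\cap At(w)$.*

1. *$H$ is a union of classes, and $\mu(A,H)<1$ for every $A\in At(w)-H$.*
2. *If $U\subseteq At(w)$ and $\mu(A,U)<1$ for every $A\in At(w)-U$, then $H\subseteq U$.*
3. *$H$ is obtained by running the above construction inside $At(w)$ for at most $|At(w)|$ stages.*

*Proof.* By locality, $\mu(A,I)=\mu(A,I\cap At(w))$ for $A\in At(w)$. This gives part 3 and the inequality in part 1. The members of a class have the same supporting formulas, so they enter at the same stage. For part 2, monotonicity shows by induction that each stage inside $At(w)$ is contained in $U$. Q.E.D.

### 3.2 Elimination of Weights

Monotone weighted threshold functions have small monotone circuits [7]. Since our weights are powers of two, a simple counter suffices.

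**Proposition 2** *From $W$ one can construct in polynomial time a hereditary system $E(W)$, with additional predicates, whose provable ground atoms over $D$ are exactly $I(W)$. It is $(\max(k,r),\max(t,2),r)$-bounded. If $\mathcal F$ consists of $k$-bounded ESFS axioms, then $E(W)$ is a $k$-bounded ESFS.*

*Proof.* We treat each block separately. Let $\bar x$ be a tuple of distinct variables whose length is the degree of the block. Let $F_1,\dots,F_N$ be the formulas of positive weight whose conclusions have a predicate in the block, ordered so that their weights satisfy $\mu_1\le\dots\le\mu_N$.

For $1\le i\le N$, introduce new predicates $Y_i$ and $S_{i,\tau}$ for $\tau\in\{\mu_i,2\mu_i,\dots,i\mu_i\}$. The axioms are the formulas $F_i$ with the predicate of the conclusion replaced by $Y_i$, together with
$$\begin{aligned}
S_{i,\mu_i}(\bar x)&\leftarrow Y_i(\bar x),\\
S_{i,\tau}(\bar x)&\leftarrow S_{i-1,\tau}(\bar x),\\
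S_{i,\tau}(\bar x)&\leftarrow S_{i-1,\tau-\mu_i}(\bar x)\,\&\,Y_i(\bar x),\\
Q(\bar x)&\leftarrow S_{N,1}(\bar x)\qquad\text{for each }Q\text{ in the block}.
\end{aligned}$$
An axiom is omitted if it mentions a predicate that was not introduced. The claims about time and boundedness are immediate.

For a set $I$ of ground atoms over $D$, let $I^+$ be its closure under the axioms whose conclusions have new predicates. Fix a tuple $\bar u$ of terminal strings. Let $b_i=1$ if $Y_i(\bar u)\in I^+$, and $b_i=0$ otherwise. Put $\sigma_i=\sum_{j\le i}b_j\mu_j$. Then $\sigma_N=\mu(Q(\bar u),I)$ for every $Q$ in the block.

We claim that, for every positive multiple $\tau$ of $\mu_i$, we have $\sigma_i\ge\tau$ iff $S_{i,\tau}$ exists and $S_{i,\tau}(\bar u)\in I^+$. Both sides are false when $\tau>i\mu_i$, and the remaining case for $i=1$ is clear. For $i>1$,
$$\sigma_i\ge\tau\iff\sigma_{i-1}\ge\tau\ \text{ or }\ (b_i=1\text{ and }\sigma_{i-1}\ge\tau-\mu_i).$$
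Since $\mu_i$ is a multiple of $\mu_{i-1}$, the induction hypothesis applies to $\tau$, and to $\tau-\mu_i$ unless it is zero. The first three kinds of displayed axioms therefore express exactly this condition, and the claim follows.

Taking $i=N$ and $\tau=1$, we see that the last kind of axiom yields $Q(\bar u)$ from $I^+$ iff $\mu(Q(\bar u),I)\ge1$. Thus $I(W)^+$ is closed under all the axioms, and it contains $I(E(W))$.

Conversely, let $J$ be the part of $I(E(W))$ over $D$. Then $J^+\subseteq I(E(W))$, so $\mu(A,J)\ge1$ implies $A\in J$. Hence $J\supseteq I(W)$. Q.E.D.

## 4 The Learning Algorithm

Let $E_U=(D,V,\Sigma,M_U)$ be the target, with $M_U\subseteq\mathcal F$. As in [14], the learner is given $D$, $\Sigma$, the predicate $P$ and the constants that define $\mathcal F$. A formula is *correct* if everything it yields from $I(E_U)$ belongs to $I(E_U)$. The axioms of $E_U$ are correct.

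### 4.1 Queries and Their Cost

A *predicate provable query* asks whether a given ground atom belongs to $I(E_U)$. An *equivalence query* presents a system $E$. The teacher either confirms that $L(E,P)=L(E_U,P)$ or returns an arbitrary *counter-example*, a string belonging to exactly one of the two languages.

Our learners are deterministic. We use the standard notion of polynomial time [4]: at every moment, the time spent is bounded by a polynomial in the size of $E_U$ and the length of the longest counter-example received so far. The constants $k$, $t$ and $r$ are fixed.

The exponent in the earlier bound is not an artifact of its analysis.

**Example 1** Let $D=\{P\}$, and let $P(w)\leftarrow$ be the only axiom, where $w$ consists of $n$ distinct letters. On receiving $w$, the algorithm of [14] adds this axiom. For every factorization $w=u_0v_1u_1\cdots v_ku_k$ into non-empty strings, it also adds
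$$P(u_0x_1u_1\cdots x_ku_k)\leftarrow P(x_1)\&\cdots\&P(x_k).$$
These $\binom{n-1}{2k}$ formulas are distinct, and each generates a wrong string from $w$. Each therefore costs an equivalence query. The algorithm below asks $O(n\log n)$ equivalence queries on this target.

### 4.2 Compatible Preorders

Let $\preceq$ be a preorder on ground atoms, decidable in polynomial time. Atoms $A$ and $B$ are *equivalent* if $A\preceq B\preceq A$. The preorder is *compatible* with $E_U$ if, in every ground instance of an axiom whose premises are all provable, each premise is $\preceq$ the conclusion.

Let $d$ be a non-decreasing positive integer function. The preorder has *width* $d$ if $At(w)$ never contains more than $d(|w|)$ mutually equivalent atoms. The following preorders require no knowledge of the particular axioms.

**Lemma 3** *Let all degrees be at most $r$.*

1. *There is a preorder of width $d(n)=r|D|(n+1)^{2r-2}$ compatible with every hereditary system over $D$. For ESFSs this width is $|D|$.*
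2. *There is a preorder of width $r!\,|D|$ compatible with every hereditary system over $D$ in which the arguments of each premise are distinct variables.*

*Proof.* For part 1, let $A\preceq B$ mean that each argument of $A$ is a substring of some argument of $B$. Compatibility follows from heredity. A longest argument of $A$ must be an argument of every atom equivalent to $A$. Such an atom is determined by its predicate, the position of that argument, and at most $r-1$ further substrings of $w$.

For part 2, let $\lambda(A)$ be the total length of the arguments of $A$, and let $\nu(A)$ be the number of non-empty ones. Put $A\preceq B$ in each of the following cases:

- $\lambda(A)<\lambda(B)$;
- $\lambda(A)=\lambda(B)$ and $\nu(A)>\nu(B)$;
- $A$ and $B$ have the same multiset of non-empty arguments.

This is a preorder. Only the last case gives equivalent atoms, so the width is $r!\,|D|$.

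Let $A$ be a premise and $B$ the conclusion of a ground instance. The arguments of $A$ occur at disjoint positions in $B$, so $\lambda(A)\le\lambda(B)$. If equality holds, they cover the arguments of $B$ completely. Then $\nu(A)\ge\nu(B)$, with equality only if the two multisets agree. Q.E.D.

### 4.3 The Algorithm LW

Fix a compatible preorder of width $d$. An atom $A$ is *minimal* in a set if every member $B\preceq A$ of that set is equivalent to $A$.

To *promote* a formula $F$ is to set its weight to $2^{-\ell(F)}$ if the weight is zero, and to double it otherwise. To *discard* $F$ is to set its weight to zero permanently. The algorithm is shown in Figure 1.

> **Algorithm LW**
>
> *Initialization.* All weights are zero, and $\Pi$ is the partition of $D$ into singletons.
>
> *Main loop.*
>
> 1. Ask an equivalence query with $E(W)$. If it succeeds, output $E(W)$ and halt. Otherwise let $w$ be the counter-example.
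> 2. Compute $H=I(W)\cap At(w)$. Find $U=I(E_U)\cap At(w)$ by predicate provable queries.
> 3. Perform one of the following.
>
> **Case (a):** some $A\in At(w)-U$ has $\mu(A,U)\ge1$. Choose one such $A$. Discard every formula of positive weight that supports $A$ in $U$.
>
> **Case (b):** there is no such atom. Choose a minimal $A\in U-H$, and let $K$ be the set of atoms of $U-H$ equivalent to $A$. Promote, once each, all undiscarded formulas of $\mathcal F$ that support some member of $K$ in $H$.

Figure 1: The learning algorithm LW

The choice of case does not depend on whether the counter-example is positive or negative.

### 4.4 Discarding and Promotion

**Lemma 4** *Case (a) discards no correct formula, and it lowers the total weight by at least 1.*

*Proof.* The set $U$ is a union of classes, since the classes are singletons. Thus $[A]\subseteq At(w)-U$, and no member of $[A]$ is provable. Each discarded formula yields such a member from $U\subseteq I(E_U)$, so it is incorrect. The weight removed is $\mu(A,U)\ge1$. Q.E.D.

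**Lemma 5** *The following hold in case (b).*

1. *$H$ is a proper subset of $U$, and no promotion raises a weight above 1.*
2. *The total previous weight of the promoted formulas is less than $d(|w|)$.*
3. *Some axiom of $E_U$ is promoted.*

*Proof.* Proposition 1 gives $H\subseteq U$. By Proposition 2, the two sets disagree on $P(w)$, so the inclusion is proper.

Each $B\in K$ lies outside $H$, and therefore $\mu(B,H)<1$. A promoted formula consequently has previous weight less than 1, hence at most $\frac12$. This proves part 1. The total previous weight is at most $\sum_{B\in K}\mu(B,H)<|K|\le d(|w|)$, which proves part 2.

For part 3, take $B\in K$ of least height in $E_U$. Some axiom $F\in M_U$ has a ground instance with conclusion $B$ and provable premises of smaller height. Let $C$ be one of these premises. Then $C\in U$ by locality, and $C\preceq B\preceq A$. If $C\notin H$, the minimality of $A$ puts $C$ in $K$, contrary to the choice of $B$. Hence $F$ yields $B$ from $H$. By Lemma 4 it has not been discarded, so it is promoted. Q.E.D.

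### 4.5 Correctness and Complexity

We state the counting argument in a form that can be used again in Section 5.

**Lemma 6** *Let $M\subseteq\mathcal F$ be a finite set of correct formulas, and let $\delta$ be a positive integer. Consider an initial part of a run. Suppose that each iteration of case (b) in it promotes a member of $M$, and promotes formulas of total previous weight less than $\delta$. Then it has at most $\|M\|$ iterations of case (b) and at most $\delta\|M\|$ iterations of case (a).*

*Proof.* Let $\alpha$ and $\beta$ count the iterations of cases (a) and (b). A formula $F\in M$ is never discarded. After $j\ge1$ promotions its weight is $2^{j-1-\ell(F)}\le1$, so $j\le\ell(F)+1$. Summing over $M$ gives $\beta\le\|M\|$.

If $\beta=0$, all weights remain zero and $\alpha=0$. Suppose $\beta>0$. Each formula is promoted from weight zero at most once, so by (1) these promotions add at most 1 to the total weight over the entire run. Doublings add less than $\delta\beta$. Case (a) removes at least $\alpha$. Thus $\alpha<1+\delta\beta$, that is, $\alpha\le\delta\beta$. Q.E.D.

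**Lemma 7** *The $j$-th iteration takes time polynomial in $j$, $|D|$, $|\Sigma|$ and the length $n$ of the longest counter-example so far.*

*Proof.* We first list the formulas of $\mathcal F$ that have a ground instance with a given conclusion $B\in At(w)$. The conclusion of such a formula arises from $B$ by replacing at most $k$ disjoint, possibly empty, segments with variables. There are at most $(1+kr(n+1)^2)^k$ ways to do so, and the resulting terms have length at most $n+k$. Each of the at most $t$ premises consists of a predicate and at most $r$ substrings of these terms. The list is therefore constructible in polynomial time.

By locality, we can test whether a formula yields $B$ from a given subset of $At(w)$ by trying at most $(n+1)^{2k}$ substitutions.

It follows that each iteration gives positive weight to polynomially many new formulas, each with polynomial code length. We store only the formulas that have ever had positive weight, and we compute sums of weights exactly. Propositions 1 and 2 then give $H$ and $E(W)$ within the stated time. Q.E.D.

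These lemmas yield our main theorem.

**Theorem 8** *For every fixed $k\ge2$, the algorithm LW learns any $k$-bounded ESFS $E_U$ of size $s$ in polynomial time. All its conjectures are $k$-bounded ESFSs. It asks at most*
$$(|D|+1)\|E_U\|+1=O(k|D|s\log s)$$
*equivalence queries, whatever counter-examples it receives. For a counter-example of length $n$, it asks at most $|D|(n+1)^2$ predicate provable queries.*

*Proof.* Use the preorder of Lemma 3(1). By Lemma 5, we may apply Lemma 6 with $M=M_U$ and $\delta=|D|$ to every initial part of the run. Hence at most $(|D|+1)\|E_U\|$ equivalence queries fail, and the algorithm halts with a conjecture confirmed by the teacher. The other claims follow from (2), Proposition 2, Lemma 7 and the bound on $|At(w)|$. Q.E.D.

**Theorem 9** *For fixed $k$, $t$ and $r$, the algorithm LW learns any $(k,t,r)$-bounded hereditary system $E_U$ in polynomial time. If $n$ is the length of the longest counter-example, it asks at most $(d+1)\|E_U\|+1$ equivalence queries and at most $|D|(n+1)^{2r}$ predicate provable queries per counter-example. Here one may take*

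1. *$d=r|D|(n+1)^{2r-2}$ in general;*
2. *$d=r!\,|D|$ for the systems in which the arguments of each premise are distinct variables;*
3. *$d=1$ if a compatible partial order is given.*

*Proof.* Use a preorder from Lemma 3, or the given partial order. Apply Lemma 6 to each initial part of the run, with $\delta$ equal to the width at the longest counter-example in that part. This bounds the number of iterations at every moment, and Lemma 7 then bounds the time. Q.E.D.

In part 1 with $r>1$ the bound depends on $n$, so it guarantees termination provided the lengths of the counter-examples are bounded. The bounds of Theorem 8 and of parts 2 and 3 need no such proviso. Part 2 covers bounded multiple context-free grammars and their parallel variant [16], when no rule erases a variable.

**Corollary 10** *A $k$-bounded ESFS of size $s$ with a single predicate is learnable in polynomial time from $O(s\log s)$ equivalence queries and $O((n+1)^2s\log s)$ ordinary membership queries.*

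*Proof.* After repeated premises are deleted, the target is an SFS. Every predicate provable query is a membership query. Apply Theorem 8 and (2). Q.E.D.

## 5 Learning Plain Systems

The factor $|D|$ in Theorem 8 arises because case (b) promotes formulas for many atoms at once. In this section we remove it for a large class of ESFSs, without giving the learner any further information.

An ESFS is *plain* if no ground instance of an axiom has all three of the following properties: its conclusion has an argument $y\ne\epsilon$, its premises are provable, and two different premises have the argument $y$.

Every SFS is plain, because two different variables cannot both receive the whole non-empty string $y$. In particular, all context-free grammars are plain, including those with $\epsilon$-productions and cycles of unit productions. Axioms whose premises share variables are also allowed whenever their conclusion contains a terminal symbol.

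### 5.1 The Algorithm LP

For $Q,R\in D$, write $R\sqsubseteq Q$ if $R(y)\in I(E_U)$ implies $Q(y)\in I(E_U)$ for every substring $y$ of every counter-example received so far. The learner can compute this preorder from the sets $U$ it has already obtained.

The algorithm LP differs from LW in three places.

1. The blocks of $\Pi$ are the equivalence classes of $\sqsubseteq$. Initially $\Pi=\{D\}$.
2. After step 2, the preorder $\sqsubseteq$ is updated. If this changes $\Pi$, the iteration ends and the weights stay as they are.
3. In case (b), choose a shortest string $y$ that is the argument of an atom in $U-H$. Choose a $\sqsubseteq$-minimal $Q$ among the predicates with $Q(y)\in U-H$. Put $A=Q(y)$ and $K=[A]$.

Whenever step 3 of the main loop is reached, $U$ is a union of classes, so the proof of Lemma 4 applies. The set $H$ is also a union of classes, so in case (b) we have $K\subseteq U-H$. The proofs of Lemma 5(1), Lemma 6 and Lemma 7 therefore apply as well.

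### 5.2 Correctness and Complexity

Let $M'$ consist of $M_U$ and the formulas $Q(\epsilon)\leftarrow$ for which $Q(\epsilon)$ is provable. All its members are correct. For each added formula, $M_U$ has an axiom with the same predicate in its conclusion, and the code of that axiom is at least as long. Thus $\|M'\|\le2\|E_U\|$.

**Lemma 11** *If $E_U$ is plain, each iteration of case (b) of LP promotes a member of $M'$, and the total previous weight of the promoted formulas is less than 1.*

*Proof.* All members of $K=[A]$ have the same supporting formulas. Their total weight is $\mu(A,H)<1$.

If $y=\epsilon$, the formula $Q(\epsilon)\leftarrow$ of $M'$ is promoted. Suppose $y\ne\epsilon$, and let $Q'(y)$ be a member of $[A]$ of least height. Some $F\in M_U$ has a ground instance with conclusion $Q'(y)$ and provable premises of smaller height. These premises lie in $U$, and it suffices to show that they lie in $H$. Those with arguments shorter than $y$ do so by the choice of $y$.

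Consider a premise $R(y)$, obtained from a premise $R(x)$ of $F$. The variable $x$ receives the whole string $y$. Hence the term in the conclusion of $F$ contains $x$ exactly once, it contains no terminal symbol, and all its other variables receive $\epsilon$. By plainness, every premise of $F$ with the variable $x$ is $R(x)$.

Now change the value of $x$ to an arbitrary string $z$. The new instance has conclusion $Q'(z)$, and its premises are $R(z)$ and provable atoms with argument $\epsilon$. Thus $Q'(z)$ is provable whenever $R(z)$ is, and so $R\sqsubseteq Q'\sqsubseteq Q$.

If $R(y)\notin H$, the minimality of $Q$ puts $R$ in the block of $Q$. Then $R(y)$ is a member of $[A]$ of smaller height than $Q'(y)$, a contradiction. Q.E.D.

**Theorem 12** *For every fixed $k\ge2$, the algorithm LP learns any plain $k$-bounded ESFS $E_U$ of size $s$ in polynomial time with at most*
$$4\|E_U\|+|D|=O(ks\log s)$$
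*equivalence queries. For SFSs and context-free grammars this number is $O(s\log s)$. The conjectures are $k$-bounded ESFSs, and a counter-example of length $n$ costs at most $|D|(n+1)^2$ predicate provable queries.*

*Proof.* Each change of $\Pi$ refines it, so there are at most $|D|-1$ changes, and they do not affect the weights. By Lemma 11, Lemma 6 applies with $M=M'$ and $\delta=1$. Each of the cases (a) and (b) therefore occurs at most $2\|E_U\|$ times. One more equivalence query ends the run. The rest follows as in Theorem 8. Q.E.D.

The learner need not be told whether the target is plain. The iterations of LP are well defined, and satisfy Lemma 7, for every ESFS. Running LW and LP in alternation thus achieves the bounds of both Theorem 8 and Theorem 12 within a factor of two.

## 6 A Lower Bound

We now show that Theorem 12 is optimal. We hide $\Omega(ks\log s)$ bits in a target so that each new bit affects only strings that are still too long for the learner to write.

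### 6.1 A Sparse Language

Let $\Delta=\{a,b,\#,\diamond\}$. Put $e_0=1$ and $e_{i+1}=2^{e_i}$. For $e,i\ge1$, define
$$\varphi(e)=a^eb\,\#\,a^{e-1}b^2\,\#\cdots\#\,a^0b^{2^e}\diamond,\qquad z_i=\varphi(e_0)\varphi(e_1)\cdots\varphi(e_{i-1}).$$
The string $z_i$ has exactly $i$ occurrences of $\diamond$. Since $|\varphi(e)|\le(e+1)(2^e+1)\le2\cdot4^e$, we have
$$e_i\le|z_i|\le2e_i^3.\tag{3}$$
Let $Z=\{z_i\mid i\ge1\}$. The next argument is the usual one for invalid computations [10].

**Lemma 13** *The language $\Delta^*-Z$ is context-free.*

*Proof.* A string is in $Z$ iff it satisfies the following two conditions.

1. It begins with $ab\#$ and belongs to $(a^+b\,\#\,(a^+b^+\#)^*\,b^+\diamond)^+$.
2. Cut it at the symbols $\#$ and $\diamond$. Neighbouring pieces $a^ib^j$ and $a^{i'}b^{j'}$ satisfy $i'=i-1$ and $j'=2j$ if they are separated by $\#$, and $i'=j$ if they are separated by $\diamond$.

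The first condition is regular. A pushdown automaton detects a violation of the second by guessing the two pieces and the equation that fails, and then comparing two counts. Q.E.D.

Fix a 2-bounded context-free grammar for this language, with start predicate $X$.

### 6.2 A Family of Targets

Fix $k\ge2$ and let $s$ be sufficiently large. Put $g=\lfloor\frac12\log s\rfloor$ and $h=(k-1)g$. Let $m$ be the largest integer with $m\le s/60$ and $m\equiv1\pmod h$. Take $\Sigma=\Delta\cup\{c\}$, and define
$$w_i=c^{(i\bmod m)+1}z_i\qquad(i\ge1).$$

**Lemma 14** *There is a family of plain $k$-bounded ESFSs of size at most $s$, all over the same alphabets, with the following properties.*

1. *Its members agree on all ground atoms other than the atoms $P(w_i)$, $i\ge1$.*
2. *Every assignment of truth values to $P(w_1),\dots,P(w_{mh})$ is realized by some member.*
3. *For $k=2$, its members are context-free grammars.*

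*Proof.* Every member contains the grammar for $X$ and the following axioms. Here $\gamma$ ranges over $\{a,b,\#\}$, the subscripts of $R$ are taken modulo $h$, and those of $N$ modulo $m$.
$$\begin{array}{lll}
R_0(\epsilon)\leftarrow, & R_i(\gamma x)\leftarrow R_i(x), & R_{i+1}(\diamond x)\leftarrow R_i(x),\\
N_j(\epsilon)\leftarrow\quad(j\ne0), & N_j(\gamma x)\leftarrow N_j(x), & N_{j+1}(\diamond x)\leftarrow N_j(x),\\
C_0(\epsilon)\leftarrow, & C_{j+1}(cx)\leftarrow C_j(x) & (0\le j<m-1).
\end{array}$$
Thus $R_i$ defines the strings of $\Delta^*$ whose number of $\diamond$'s is congruent to $i$ modulo $h$. The predicate $N_j$ defines those whose number of $\diamond$'s is not congruent to $j$ modulo $m$, and $C_j$ defines $\{c^j\}$.

Fix a bijection $i\mapsto(\rho(i),\eta(i))$ from the residues modulo $h$ onto $\{1,\dots,k-1\}\times\{1,\dots,g\}$. For $1\le q<k$ and $v\in\{0,1\}^g$, include the axiom
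$$Q_{q,v}(x)\leftarrow R_i(x)$$
whenever $\rho(i)\ne q$ or the $\eta(i)$-th bit of $v$ is 1.

A member of the family is specified by vectors $v(j,q)\in\{0,1\}^g$ for $0\le j<m$ and $1\le q<k$. For each $j$, it has three further axioms:
$$\begin{aligned}
P(x_1cx_2)&\leftarrow C_j(x_1)\,\&\,X(x_2),\\
P(x_1cx_2)&\leftarrow C_j(x_1)\,\&\,N_j(x_2),\\
P(x_1cx_2)&\leftarrow C_j(x_1)\,\&\,Q_{1,v(j,1)}(x_2)\,\&\cdots\&\,Q_{k-1,v(j,k-1)}(x_2).
\end{aligned}$$

The system is $k$-bounded, and its size is at most $30m+O(k2^gh)\le s$. Premises share a variable only in the last kind of axiom, whose conclusion contains $c$. Hence the system is plain. For $k=2$ it is context-free.

Only the axioms for $P$ depend on the vectors, and $P$ occurs in no premise. Every string in the language of $P$ has the form $c^{j+1}z$ with $0\le j<m$ and $z\in\Delta^*$. The first two kinds of axioms for $P$ generate exactly the strings of this form other than the $w_i$. This proves part 1.

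By the last kind of axiom, $P(w_i)$ is provable iff the $\eta(i)$-th bit of $v(i\bmod m,\rho(i))$ is 1. Since $m$ and $h$ are coprime, the indices $i=1,\dots,mh$ refer to different bits. This proves part 2. Q.E.D.

### 6.3 The Adversary

**Theorem 15** *Let $k\ge2$, and consider any polynomial time algorithm that learns plain $k$-bounded ESFSs from equivalence and predicate provable queries. For every sufficiently large $s$, some target of size at most $s$ and some teacher force it to ask at least $\frac1{300}ks\log s$ equivalence queries. For $k=2$, the same holds for algorithms that learn only context-free grammars. The form of the conjectures is unrestricted.*

*Proof.* Let the non-decreasing polynomial $\pi(s,n)$ bound the time of the algorithm. Take $s$ so large that $\pi(e,3e^3)<2^e$ for all $e\ge s$. Put $i_0=\lceil\log s\rceil$, so that $e_i\ge2^i\ge s$ for $i\ge i_0$.

The teacher works with the family of Lemma 14. At *stage* $i$, it has fixed the truth values of $P(w_1),\dots,P(w_i)$, and all its counter-examples so far are among $w_1,\dots,w_i$. All its answers so far are valid for every member with these truth values. It starts at stage $i_0$, with arbitrary values.

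Consider a stage $i<mh$. By (3), the counter-examples so far have length at most $m+2e_i^3\le3e_i^3$. Until it receives another one, the algorithm therefore uses fewer than $2^{e_i}=e_{i+1}$ steps. It cannot write any $w_j$ with $j>i$. By Lemma 14(1), all remaining members give the same answers to its predicate provable queries.

The algorithm cannot halt during this stage, because two remaining members disagree on $w_{i+1}$. Hence it asks an equivalence query. The teacher fixes the truth value of $P(w_{i+1})$ so as to contradict the conjecture, and returns $w_{i+1}$. This is possible by Lemma 14(2), and stage $i+1$ begins.

The algorithm thus asks at least $mh-i_0$ equivalence queries. For large $s$ we have $m\ge s/61$ and $h\ge\frac k2(\frac12\log s-1)$, which gives the bound. Q.E.D.

## 7 Concluding Remarks

We have shown that $k$-bounded ESFSs can be learned in polynomial time, from the teacher of [14], with $O(k|D|s\log s)$ equivalence queries. For plain ESFSs the optimal number is $\Theta(ks\log s)$, and for $k$-bounded SFSs and context-free grammars it is $\Theta(s\log s)$.

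Some questions remain. For ESFSs that are not plain, our upper and lower bounds differ by a factor of $|D|$, and we do not know whether a polynomial time learner can avoid it. The running time and the size of the conjectures are still bounded by polynomials whose degree grows with $k$. Finally, Proposition 2 uses auxiliary predicates and intersections even when the target is context-free. It would be interesting to know how many equivalence queries are needed when the conjectures must be context-free as well.
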